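# The Intrinsic Dimension Is the Critical Receptive Field of Convolutional Residual Networks on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolution is local, yet the known theorems on convolutional networks for data on a $d$-dimensional manifold in $\mathbb R^D$ use receptive fields that cover all $D$ pixels. We determine how large the receptive field $w$ has to be. The embedding of the manifold is arbitrary up to a small smooth random perturbation, and the target is a Besov function of smoothness $s$ with no local structure. The threshold is $w=d$. With probability $1-Ce^{-cD}$, convolutional residual networks (ConvResNets) with receptive field $d$ (1) approximate Besov functions with depth and width independent of $D$, and (2) attain the minimax excess logistic risk $n^{-s/(s+d)}$ up to logarithmic factors. For $w=d+1$ the same rates hold almost surely, even if the last layer is global average pooling. For $w<d$ universality fails for every embedding, and we find the exact exponent of the error floor. For Hölder targets and polynomially bounded Lipschitz constants, the floor is $D^{-s/(d-w)+o(1)}$.

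## 1 Introduction

Two explanations are usually given for the success of convolutional networks on images. The data have few degrees of freedom, and the architecture is local. Liu, Chen, Zhao and Liao (2021) made the first explanation rigorous for ConvResNets. They approximated Besov functions on a $d$-dimensional manifold at a rate governed by $d$, and bounded the excess logistic risk by $n^{-s/(2s+2(s\vee d))}\log^4 n$.

In their proof, locality is an obstacle. Each residual block spends order $D$ layers and order $D$ channels on bringing the whole image to one position, where it imitates a fully connected network. Later work keeps this global receptive field (Table 1). Practice suggests that much less is needed. The BagNets of Brendel and Bethge (2019) are ResNets in which most filters have size one. They only add up scores of small patches, and still classify ImageNet well. That data set has $D=150528$, while its intrinsic dimension is estimated at a few dozen (Pope et al., 2021).

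This raises the question that we study: *how large must the receptive field be if all we know is that the data lie on a $d$-dimensional manifold and that the target is smooth?*

In the worst case the answer is $D$. Suppose that the manifold contains the four images with $x_1,x_D\in\{0,1\}$ and all other pixels zero. If no patch contains both $x_1$ and $x_D$, then no sum of patch scores equals $x_1x_D$. This example rests on exact coincidences between pixel values. We therefore follow the smoothed analysis of Spielman and Teng (2004): an adversary chooses the embedding, and a smooth random perturbation of any fixed size $\sigma>0$ is added. The target may be chosen after the perturbation.

| | Embedding | Receptive field | Channels | Lower bound on receptive field |
|---|---|---|---|---|
| Liu et al. (2021) | any | whole input | $O(D)$ | no |
| Zhang et al. (2024b) | any | whole input | $O(D)$ | no |
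| Zhou and Shi (2026, Theorem 3) | any | whole input | $O(\varepsilon^{-d/s})$ | no |
| This paper | perturbed | $d$ | $O(1)$ | matching |

*Table 1: Convolutional approximation to accuracy $\varepsilon$ on a $d$-dimensional manifold.*

Theorems 1–3 can be summarized as follows.

**Theorem (informal).** *Let $s>d/p$, and let $w$ be the receptive field.*

1. *If $w=d$, then with probability $1-Ce^{-cD}$ every continuous function on the manifold is exactly a sum of patch scores. ConvResNets with $O(1)$ channels and $O(\varepsilon^{-d/(2s)}\log(1/\varepsilon))$ two-layer blocks approximate $B^s_{p,q}$ functions within $\varepsilon$. Empirical logistic risk minimization attains the minimax rate $n^{-s/(s+d)}$ up to logarithms.*
2. *If $w=d+1$ and $D\ge5(d+1)^2$, the same rates hold almost surely, with global average pooling as the last layer.*
3. *If $w<d$, no depth or width gives universality. For $p\ge2$ and polynomially bounded Lipschitz constants, the best $L^2$ error is $D^{-s/(d-w)+o(1)}$ with high probability.*

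The critical case cannot be handled by the usual charts and indicator functions. A smooth map from a closed $d$-manifold to $\mathbb R^d$ takes each regular value an even number of times. Hence a patch of $d$ pixels cannot identify an open set of images, and a score meant for one image also fires on another. We call this unwanted response a *ghost*. We find patches whose ghosts have half the amplitude and fall into disjoint sets, and then cancel ghosts with further ghosts. The resulting scores are series of Weierstrass type, which a deep network evaluates at logarithmic extra cost.

**Related work.** The approximation theory of ConvResNets begins with Oono and Suzuki (2019). Liu et al. (2021, 2022), Zhang et al. (2024b) and Zhou and Shi (2026) treat convolutional networks on manifolds. To our knowledge, small receptive fields have been analyzed under other hypotheses. Kohler et al. (2022) and Favero et al. (2021) assume that the target is built from local functions, and Liang et al. (2026) bound generalization gaps through patch geometry.

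The two exponents in item 1 are known to be optimal for fully connected networks on a cube. The approximation exponent for Besov functions is due to Siegel (2023), whose theorem we use. The risk exponent for Hölder functions is due to Zhang et al. (2024a). Our contribution is that both survive down to receptive field $d$.

Generic maps to $\mathbb R^{2d+1}$ are embeddings, by Whitney's theorem. Generic maps to $\mathbb R^{d+1}$ are injective off a small set (Sauer et al., 1991; Barański et al., 2020). The dimension count behind item 2 belongs to this line of work. Here it must handle overlapping patches that all share one score function.

Sums of patch scores are linear superpositions. With continuous inner functions, such sums represent every continuous function (Kolmogorov, 1957; Sternfeld, 1983), and iterating a contraction is the standard last step in these theorems. Smooth inner maps that lower the dimension are not sufficient (Vitushkin and Henkin, 1967; Fridman, 1972; Kaufman, 1974), so the qualitative part of item 3 is classical in substance. For linear inner maps on a ball, the exponent $s/(d-w)$ is due to Maiorov (1999) when $w=1$, and to Geuchen et al. (2024) in general. Our inner maps are nonlinear, have singularities, and are dictated by the data.

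Section 2 fixes the notation, Section 3 states the results, Section 4 proves Theorem 1, and Section 5 concludes. The appendices prove Theorems 2 and 3.

## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $a\vee b=\max(a,b)$ and $a_+=a\vee0$. A family of smooth maps is *bounded* if it is bounded in $C^r$ for every $r$. *Clipping* means projecting onto a box, which ReLU networks do exactly. The constants $C,c>0$ may change from line to line. They may depend on the manifold, on the quantities in Assumptions 1 and 2, and on exponents fixed in advance. They do not depend on $n$ or $\varepsilon$, nor on $D$ unless we say so.

### 2.1 Low-dimensional manifolds

Let $\mathcal M$ be a compact smooth $d$-dimensional manifold without boundary. We fix a reference embedding into the unit sphere of some $\mathbb R^m$, which exists with $m=2d+2$ by Whitney's theorem. Points of $\mathcal M$ are written $z$, and $dz$ is the volume measure.

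The network never sees $z$. It sees the image $x(z)=(x_1(z),\dots,x_D(z))$, where each *pixel* $x_i$ is in $C^\infty(\mathcal M)$. The *patch* of width $w$ at position $i$ is
$$X_i=(x_i,\dots,x_{i+w-1}):\mathcal M\to\mathbb R^w ,$$
where $x_j=0$ for $j>D$. Its index set is called a *window*. We regard a network as a function on $\mathcal M$ by composing it with $x$.

### 2.2 Besov functions on a smooth manifold

Fix finitely many charts $\phi_\alpha$, each a diffeomorphism from $U_\alpha$ onto $\mathbb R^d$. Fix a smooth partition of unity $\{\rho_\alpha\}$ with $\operatorname{supp}\rho_\alpha\subset\phi_\alpha^{-1}((0,1)^d)$. Put
$$f_\alpha=(f\rho_\alpha)\circ\phi_\alpha^{-1},\qquad \|f\|_{B^s_{p,q}(\mathcal M)}=\sum_\alpha\|f_\alpha\|_{B^s_{p,q}(\mathbb R^d)} .$$
Other atlases give equivalent norms. We refer to Triebel (1992) for Besov spaces, and to DeVore and Lorentz (1993) for the inequalities of Jackson, Bernstein and Markov.

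Choose smooth maps $\tilde\rho_\alpha:\mathbb R^m\to[0,1]$ and $\tilde\phi_\alpha:\mathbb R^m\to[0,1]^d$ such that $\tilde\rho_\alpha=1$ on $\operatorname{supp}\rho_\alpha$, and $\tilde\phi_\alpha=\phi_\alpha$ on $\mathcal M\cap\operatorname{supp}\tilde\rho_\alpha\subset U_\alpha$. The formula
$$f=\sum_\alpha\tilde\rho_\alpha\cdot(f_\alpha\circ\tilde\phi_\alpha)\tag{1}$$
holds on $\mathcal M$ and extends $f$ to $\mathbb R^m$. If $s>d/p$, the $f_\alpha$ and this extension are $\beta$-Hölder on every cube, with $\beta=\frac12\min(1,s-d/p)$. For integers $r>s$ we also have
$$\|f\|_{B^s_{p,q}}\le C\|f\|_{L^p}^{1-s/r}\|f\|_{W^{r,p}}^{s/r}.\tag{2}$$

### 2.3 Convolution and residual block

We use one-sided, stride-one convolution with zero padding. A layer with filter size $K$ maps $Z\in\mathbb R^{D\times J}$ to the matrix with entries
$$\mathrm{ReLU}\Big(\sum_{k=1}^K\sum_{l=1}^J\mathcal W_{j,k,l}Z_{i+k-1,l}+b_j\Big).$$
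Filters and biases are shared by all positions $i$. A residual block adds to its input the output of a stack of such layers.

## 3 Theory

### 3.1 Convolutional residual neural network

A ConvResNet pads $x$ with zero channels, applies residual blocks to obtain $Q(x)\in\mathbb R^{D\times J}$, and returns $\langle W,Q(x)\rangle+b$. It is *pooled* if all rows of $W$ are equal, that is, if the last layer is global average pooling followed by an affine map. Its *receptive field* is $1+\sum(K-1)$, where the sum runs over all layers.

For upper bounds we use the class $\mathcal C(M,J,w)$ of ConvResNets with $M$ two-layer blocks and at most $J$ channels, in which the first filter has size $w$ and every other filter has size one. We impose no sparsity or magnitude constraint on the weights.

For lower bounds we use the larger class
$$\mathcal L_w=\Big\{\sum_{i=1}^Dg_i\circ X_i:\ g_i\in C(\mathbb R^w)\Big\}.$$
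It contains every convolutional network with receptive field at most $w$ and an affine last layer, whatever its depth, width or continuous activation. We write $\mathcal L_w(\Lambda)$ for the subclass in which each $g_i$ is $\Lambda$-Lipschitz.

### 3.2 Approximation theory

**Assumption 1.** The pixels are $x_i=a_i+\sigma\zeta_i$ with $\sigma>0$. The $a_i$ are arbitrary members of a bounded family $\mathcal A\subset C^\infty(\mathcal M)$. The $\zeta_i$ are independent copies of
$$\zeta(z)=\sum_{\nu\in\mathbb N^m}G_\nu\frac{z^\nu}{\sqrt{\nu!}},\qquad G_\nu\text{ independent }N(0,1).$$

On the sphere, the covariance of $\zeta$ is a multiple of the Gaussian kernel $e^{-|z-z'|^2/2}$. The coordinates of any one smooth embedding form a bounded family. The family $\mathcal A$ only serves to make the constants uniform in $D$.

**Assumption 2.** We have $1\le p,q\le\infty$ and $s>d/p$. We write $\mathcal B$ for the ball of radius $c_0>0$ in $B^s_{p,q}(\mathcal M)$.

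**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) Let $w=d$. There are constants $C,c,J$, independent of $D$, such that the following holds with probability at least $1-Ce^{-cD}$. We have $\mathcal L_d=C(\mathcal M)$. Moreover, for every $\varepsilon\in(0,\frac12)$ and $f\in\mathcal B$ there is $\bar f\in\mathcal C(M,J,w)$ with*
$$\|\bar f-f\|_{L^\infty(\mathcal M)}\le\varepsilon,\qquad M\le C\varepsilon^{-d/(2s)}\log(1/\varepsilon).\tag{3}$$

*(b) Let $w=d+1$ and $D\ge5(d+1)^2$. Almost surely, (3) holds for all such $\varepsilon$ and $f$ with a pooled network. Here $C$ and $J$ depend on the embedding.*

*(c) Let $w<d$. For every choice of smooth pixels, random or not, some smooth function has positive $L^1$ distance from $\mathcal L_w$.*

The proof of (b) uses only the affine part of $\zeta$, and it does not use the sphere. So (b) holds for almost every affine image of *any* closed smooth $d$-dimensional submanifold of $\mathbb R^D$, provided $D\ge5(d+1)^2$.

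The next theorem measures the failure in (c). Define
$$s_*=s-d\Big(\frac1p-\frac12\Big)_+,\qquad \mathrm{err}(\Lambda)=\sup_{f\in\mathcal B}\ \inf_{h\in\mathcal L_w(\Lambda)}\|f-h\|_{L^2(\mathcal M)}.$$

**Theorem 2.** *Let Assumption 2 hold, let $1\le w<d$, and fix $A,\gamma>0$.*

*(a) Fix a sequence $(B_r)$. For all large $D$, and all pixels with $\|x_i\|_{C^r}\le B_rD$ for every $i$ and $r$,*
$$\mathrm{err}(D^A)\ge cD^{-s_*/(d-w)-\gamma}.$$

*(b) Under Assumption 1, with probability at least $1-C/D$,*
$$\mathrm{err}(D^{3d+5})\le CD^{-s_*/(d-w)+\gamma}.$$
*If $p=\infty$, this bound also holds in $L^\infty$. The approximants lie in a linear space $\mathcal S_D$ of dimension at most $CD^{d/(d-w)+\gamma}$, obtained by varying the last layer of one fixed ConvResNet with receptive field $w$.*

Under Assumption 1, the hypothesis of (a) holds with probability at least $1-1/D$ for suitable $B_r$, by Lemma 1 below and Chebyshev's inequality. The two bounds then match in the exponent. Below the threshold, more pixels compensate for smaller patches, but only at a polynomial rate. For $p<2$ the exponent drops from $s$ to $s_*$, as it does for linear approximation methods.

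### 3.3 Statistical theory

We observe $n$ independent pairs $(x(z_k),Y_k)$. The $z_k$ follow an arbitrary distribution $\mu$ on $\mathcal M$, and the labels $Y_k\in\{-1,1\}$ satisfy $\mathbb P(Y=1\mid z)=\eta(z)$. Let $\ell(t)=\log(1+e^{-t})$ and $f^*=\log\frac{\eta}{1-\eta}$. The excess logistic risk is
$$\mathcal E(f)=\mathbb E\,\ell(Yf(z))-\mathbb E\,\ell(Yf^*(z)).$$
Given a class $\mathcal F$ and a level $R$, let $\hat f$ minimize $\frac1n\sum_k\ell(Y_kf(z_k))$, up to $1/n$, over the $f\in\mathcal F$ with $\|f\|_{L^\infty(\mathcal M)}\le R$. Expectations below are over the sample, with the embedding fixed.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) Work on the event of Theorem 1(a). Let $n\ge3$ be such that $\varepsilon_n=(D^2\log^4n/n)^{s/(s+d)}\le\frac14$. Take $\mathcal F=\mathcal C(M,J,d)$, with $M\asymp\varepsilon_n^{-d/(2s)}\log n$, $J\asymp1$ and $R\asymp\log n$, for suitable constants. Then, for every $\mu$ and every $\eta\in\mathcal B$ with values in $[0,1]$,*
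$$\mathbb E\,\mathcal E(\hat f)\le C\Big(\frac{D^2\log^4n}{n}\Big)^{s/(s+d)}.$$
*On the event of Theorem 1(b), the same holds for pooled networks with receptive field $d+1$, with constants that depend on the embedding. Every estimator has worst-case expected excess risk at least $cn^{-s/(s+d)}$.*

*(b) Let $1\le w<d$ and $p=\infty$, and consider all $\mu$ and all $f^*\in\mathcal B$. Fix $A,\gamma>0$, and put*
$$D_n=\min\big(D,\lceil n^{(d-w)/(2s+d)}\rceil\big),\qquad r_n=n^{-2s/(2s+d)}\vee D^{-2s/(d-w)}.$$
*With probability at least $1-C/D_n$ over the embedding, both of the following hold.*

- *The choice $\mathcal F=\mathcal S_{D_n}\cap\mathcal L_w(D^{3d+5})$, with $R$ a large constant, gives $\mathbb E\,\mathcal E(\hat f)\le Cr_n^{1-\gamma}$.*
- *Every estimator with values in $\mathcal L_w(D^A)$ has worst-case expected excess risk at least $cr_n^{1+\gamma}$.*

Part (a) uses the label model of Liu et al. (2021), in which $\eta$ may reach $0$ and $1$. For $w=d$ its factor $D^2$ can be removed. To obtain failure probability $\delta$, it is enough to give the network the first $C\log(2/\delta)$ pixels.

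Part (b) places the smoothness on the logit, as Zhang et al. (2024b) do. Its estimator reads the first $D_n$ positions and solves a convex problem. It shows that a receptive field $w<d$ preserves the minimax exponent exactly when $D\ge n^{(d-w)/(2s+d)-o(1)}$.

In both parts, the upper bound is unchanged if the constraint $\|f\|_{L^\infty(\mathcal M)}\le R$ is replaced by clipping the output. The estimator then needs no knowledge of the embedding beyond the constants.

## 4 Proof of Theorem 1

The proof has five steps:

1. Construct a substitute for an atlas from patches of width $d$.
2. Do the same for width $d+1$, in a way that is compatible with pooling.
3. Cancel the ghosts.
4. Implement the result by a ConvResNet.
5. Rule out widths below $d$.

**Definition 1 (Patch atlas).** A patch atlas consists of

- positions $i_1,\dots,i_{N_0}$, and a cube $\Omega\supset\mathcal M$ centered at the origin of $\mathbb R^m$;
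- smooth compactly supported maps $\chi_j:\mathbb R^w\to\mathbb R$ and $\Psi_j:\mathbb R^w\to\Omega$;
- smooth maps $\theta:\Omega\to[0,\frac12]$ and $\Theta:\Omega\to\Omega$,

such that for every $F:\Omega\to\mathbb R$ and every $z\in\mathcal M$,
$$\sum_{j=1}^{N_0}\chi_j(X_{i_j}(z))\,F\big(\Psi_j(X_{i_j}(z))\big)=F(z)+\theta(z)F(\Theta(z)).\tag{4}$$

The last term in (4) is the ghost. We need two properties of the perturbation.

**Lemma 1.** *(i) Each $\|\zeta\|_{C^r}$ has finite moments of all orders. For every $\delta>0$, some bounded family contains $\zeta$ with probability at least $1-\delta$.*

*(ii) For every smooth $u$ and every $\delta>0$, we have $\inf_{a\in\mathcal A}\mathbb P(\|a+\sigma\zeta-u\|_{C^1}\le\delta)>0$.*

*Proof.* Since $\sum_\nu\|z^\nu\|_{C^r}/\sqrt{\nu!}<\infty$, Minkowski's inequality gives the moments. For each $r\ge0$, choose a bound on $\|\zeta\|_{C^r}$ that fails with probability at most $\delta2^{-r-1}$. This proves (i).

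The family $\mathcal A$ is precompact in $C^1$, so (ii) reduces to a single $a$. Approximate $(u-a)/\sigma$ in $C^1$ by a polynomial. A long initial part of the series for $\zeta$ is close to this polynomial with positive probability. The tail is independent of that part, and is small with probability at least $\frac12$. ∎

**Step 1: A patch atlas for $w=d$.**

**• Design model patches.** Attach two indices $j$ to each chart $\alpha$, and write $\alpha=\alpha(j)$. Let $K_j=\operatorname{supp}\rho_{\alpha(j)}$. Choose distinct points $v_j\in U_{\alpha(j)}\setminus K_j$. For index $j$ we use the coordinate $t=\phi_{\alpha(j)}(z)-\phi_{\alpha(j)}(v_j)$.

Take $r_0$ small and $r_1$ large, so that the *holes* $H_j=\{|t|\le r_0\}$ are pairwise disjoint in $\mathcal M$ and $K_j\subset\{r_0<|t|<r_1\}$. Let $E_j=\{r_0\le|t|\le2r_1\}$.

Choose a smooth function $\vartheta$ with compact support in $(0,\infty)$, such that $\vartheta(u)=1/u$ on $[r_0,2r_1]$ and $0\le\vartheta(u)\le1/(2r_1)$ for $u\ge2r_1$. Define
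$$X^0_j=\vartheta(|t|)\,t/|t|$$
in the chart, and $X^0_j=0$ elsewhere. This map is smooth, and on $E_j$ it is the inversion $t/|t|^2$. It has three properties:

- $|X^0_j(t)-X^0_j(t')|\ge|t-t'|/(4r_1^2)$ on $E_j$;
- $|X_j^0|>1/r_1$ on $K_j$;
- $|X_j^0|\le1/(2r_1)$ outside $E_j\cup H_j$.

Hence there is $\delta>0$ such that every $X:\mathcal M\to\mathbb R^d$ with $\|X-X^0_j\|_{C^1}\le\delta$ satisfies
$$|X(t)-X(t')|\ge\frac{|t-t'|}{8r_1^2}\ \text{ on }E_j,\qquad X(K_j)\cap X\big(\mathcal M\setminus(E_j\cup H_j)\big)=\emptyset.\tag{5}$$

**• Find them in the image.** There are $\lfloor D/d\rfloor$ disjoint windows, and their patches are independent. By Lemma 1, each of these patches is $\delta$-close to $X^0_j$ and lies in a fixed bounded family with probability at least $c$. So, outside an event of probability $N_0(1-c)^{\lfloor D/d\rfloor}$, every $j$ has such a patch $X_{i_j}$.

**• Define the atlas.** By (5), $X_{i_j}$ maps the interior of $E_j$ diffeomorphically onto an open set. Let $\iota_j$ be the inverse. Fix a smooth cutoff $\psi_j$ with values in $[0,1]$ that equals $1$ on $K_j$ and is supported in the interior of $E_j$. Put
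$$\chi_j=\tfrac12\,\rho_{\alpha(j)}\circ\iota_j,\qquad \Psi_j=(\psi_j\circ\iota_j)\,\iota_j,$$
and extend both by zero. Take $\Omega=[-2,2]^m$.

If $z\notin H_j$, then (5) shows that the $j$-th term of (4) equals $\frac12\rho_{\alpha(j)}(z)F(z)$. If $z\in H_j$, then $\rho_{\alpha(j)}(z)=0$. Also $\sum_j\frac12\rho_{\alpha(j)}=1$, and the holes are disjoint. Therefore (4) holds if
$$\theta=\chi_j\circ X_{i_j},\qquad\Theta=\Psi_j\circ X_{i_j}\qquad\text{on }H_j,$$
and $\theta=0$ on the rest of $\mathcal M$. We have $0\le\theta\le\frac12$. The function $\theta$ is smooth on $\mathcal M$, because it equals $\sum_j\chi_j\circ X_{i_j}-1$.

Extend $\Theta$ to $\mathcal M$ by fixed, disjointly supported cutoffs around the holes. Then extend $\theta$ and $\Theta$ to $\Omega$ by the nearest-point projection and a fixed cutoff. By (5) and the inverse function theorem, all these maps lie in bounded families, and have supports in bounded sets, that do not depend on $D$.

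**Step 2: A patch atlas for $w=d+1$.**

Call position $i$ *private* at $z$ if the differential $dX_i(z)$ is injective and $X_{i'}(z')\ne X_i(z)$ for all $(i',z')\ne(i,z)$.

**• Almost surely, every point has a private position.** Condition on all Gaussian coefficients with $|\nu|\ge2$. The remaining ones form a vector $\omega\in\mathbb R^{D(m+1)}$ with a density. Fix $5w$ disjoint windows inside $\{1,\dots,D\}$. If none of them is private at $z$, then each of them, say $i$, satisfies one of three systems:

1. $dX_i(z)v=0$ for a unit tangent vector $v$;
2. $X_i(z)=X_i(z')$ for some $z'\ne z$;
3. $X_i(z)=X_{i'}(z')$ for some $i'\ne i$ and some $z'$.

Each system has $w$ equations, and at most $d$ unknowns besides $z$. Its derivative with respect to the coefficients of the pixels in window $i$ is surjective. In cases 1 and 2, vary the linear coefficients and use $v\ne0$ or $z-z'\ne0$. In case 3, vary the constant coefficients. The derivative is then $\sigma$ times a triangular matrix with unit diagonal.

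Join two of the $5w$ windows if the window $i'$ used by one of them overlaps the other. A window $i'$ overlaps at most two of the disjoint windows, so every subgraph has a vertex of degree at most four. The graph is therefore 5-colorable, and some $w$ windows are pairwise not joined.

The joint system of these $w$ windows has $w^2$ equations. Its derivative with respect to their coefficients is block diagonal, hence surjective. Its unknowns range over a manifold of dimension at most $d+wd=w^2-1$. So the pairs $(\omega,\text{unknowns})$ that solve it form a manifold of dimension less than $D(m+1)$, whose projection to the $\omega$-space is a null set. There are finitely many choices of windows, cases and positions $i'$, and the claim follows.

**• Define the atlas.** Suppose that $i$ is private at $z$. An immersion has a smooth local left inverse. Together with compactness, this gives an open ball $V\ni X_i(z)$ and a smooth compactly supported $\Psi$ such that no $X_{i'}$ with $i'\ne i$ takes a value in $V$, and $\Psi\circ X_i$ is the identity on $X_i^{-1}(V)$.

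Choose finitely many such triples $(i_j,V_j,\Psi_j)$, and nonnegative $b_j\in C_c^\infty(V_j)$, such that $\Sigma=\sum_jb_j\circ X_{i_j}>0$ on $\mathcal M$. Extend $1/\Sigma$ smoothly to $\mathbb R^m$ and put $\chi_j=b_j\cdot((1/\Sigma)\circ\Psi_j)$. Then (4) holds with $\theta=0$ and a large cube $\Omega$. In addition,
$$\chi_j\circ X_i=0\qquad\text{for all }i\ne i_j.\tag{6}$$

**Step 3: Cancel the ghosts.**

The operator $TF=\theta\cdot(F\circ\Theta)$ has norm at most $\frac12$ on $C(\Omega)$. Given $F\in C(\Omega)$, put
$$U=\sum_{k\ge0}(-T)^kF,\qquad g_j=\chi_j\cdot(U\circ\Psi_j).$$
The $g_j$ are continuous, and (4) gives
$$\sum_jg_j\circ X_{i_j}=U+TU=F\qquad\text{on }\mathcal M.\tag{7}$$
Every continuous function on $\mathcal M$ extends to $\Omega$, so $\mathcal L_w=C(\mathcal M)$. Under (6), the left side of (7) equals $\sum_{i=1}^Dg\circ X_i$ for the single function $g=\sum_jg_j$.

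**Step 4: Implement (7) by a ConvResNet.**

Call a fully connected ReLU network *narrow* if its width is at most a constant. Narrow networks can be composed or summed at the cost of adding their depths, and boundedly many can be run in parallel. We use the following result.

**Lemma 2** (Siegel, 2023, Theorem 2). *Let $1\le p,q\le\infty$ and $s>d/p$. Every $f\in B^s_{p,q}([0,1]^d)$ is approximated uniformly within $C\|f\|_{B^s_{p,q}}L^{-2s/d}$ by a ReLU network of width $25d+31$ and depth $L$.*

Applying Lemma 2 with a large smoothness index gives the following fact, which covers multiplication in particular.

$(*)$ *Fix $A,\gamma>0$ and a bounded family of smooth maps on a box. Each member is approximated within $\varepsilon^A$ by a narrow network of depth $C\varepsilon^{-\gamma}$.*

**Proposition 1.** *Fix a patch atlas, $\gamma>0$ and $\beta\in(0,1]$. Let $\varepsilon\in(0,\frac12)$. Let $F:\Omega\to\mathbb R$ have supremum norm and $\beta$-Hölder constant at most $C/\varepsilon$. Suppose that a narrow network $\bar F$ of depth $L$ satisfies $|\bar F-F|\le C\varepsilon$ on $\Omega$. Then there is $\bar f\in\mathcal C(M,J,w)$ with*
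$$\|\bar f-F\|_{L^\infty(\mathcal M)}\le C\varepsilon,\qquad M\le C(L+\varepsilon^{-\gamma})\log(1/\varepsilon),\qquad J\le C.$$
*Under (6) the network can be taken pooled, with constants that also depend on $D$.*

*Proof.* We have $g_j(y)=\sum_{k\ge0}b^{(k)}F(z^{(k)})$, where
$$(z^{(0)},b^{(0)})=(\Psi_j(y),\chi_j(y)),\qquad (z^{(k+1)},b^{(k+1)})=\big(\Theta(z^{(k)}),\,-b^{(k)}\theta(z^{(k)})\big).$$
Since $|b^{(k)}|\le C2^{-k}$, the terms with $k\ge k_0=\lceil2\log_2(1/\varepsilon)\rceil$ contribute at most $C\varepsilon$.

Clip $y$ to a large cube, which does not change $\chi_j(y)$ or $\Psi_j(y)$. Replace the initial map and the update map by networks from $(*)$, and clip each state to the fixed box that contains the exact states. The exact update has a Lipschitz constant $C_1$ that does not depend on $A$. So the computed states $(\bar z^{(k)},\bar b^{(k)})$ have error at most $(C_1+1)^k\varepsilon^A$. For a large enough constant $A$, this is at most $\varepsilon^{3/\beta}$ for all $k\le k_0$. Hence
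$$\big|\bar b^{(k)}\bar F(\bar z^{(k)})-b^{(k)}F(z^{(k)})\big|\le C\varepsilon^2+C2^{-k}\varepsilon.$$
Compute each product within $\varepsilon^2$ by applying $(*)$ to $\bar b^{(k)}$ and $\varepsilon\bar F(\bar z^{(k)})$, and keep a running sum. Doing this for all $j$ in parallel gives a narrow network $\bar g$ of depth $Ck_0(L+\varepsilon^{-\gamma})$, with $|\bar g_j-g_j|\le C\varepsilon$ on $\mathbb R^w$.

A ConvResNet runs $\bar g$ at every position, using one block for each hidden layer. Store the current hidden vector $h\ge0$ as the difference $u-v$ of two groups of channels. The first block uses the filter of size $w$ to write the first hidden vector into $u$. Each later block computes $h=\mathrm{ReLU}(u-v)$ and the next hidden vector $h'$ in its first layer. Its second layer outputs $h'$ into $u$ and $h$ into $v$. After the skip connection, the stored difference is $h'$.

The last layer of the ConvResNet can therefore output $\sum_j\bar g_j\circ X_{i_j}$, and (7) gives the error bound. Under (6) it outputs the pooled sum $\sum_i\sum_j\bar g_j\circ X_i$ instead. ∎

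Now let $f\in\mathcal B$, and let $F$ be its extension (1). Approximate each $f_\alpha$ within $\varepsilon$ by Lemma 2. Use $(*)$ to approximate $\tilde\phi_\alpha$ within $\varepsilon^{1/\beta}$, clipping the result to $[0,1]^d$. Use it again for $\tilde\rho_\alpha$ and for the products. Since $f_\alpha$ is $\beta$-Hölder, we obtain a narrow network $\bar F$ with
$$|\bar F-F|\le C\varepsilon\ \text{ on }\Omega,\qquad\text{depth}(\bar F)\le C\varepsilon^{-d/(2s)}.\tag{8}$$
Apply Proposition 1 with $\gamma=d/(2s)$ and rescale $\varepsilon$. This proves parts (a) and (b).

**Step 5: Failure for $w<d$.**

Work in a chart. For smooth $g_i$, the $l$-jet of $\sum_ig_i\circ X_i$ at $t$ lies in the span $V(t)$ of the $l$-jets of the monomials $X_i^\nu$ with $|\nu|\le l$. For large $l$,
$$\dim V(t)\le D\binom{l+w}{w}<\binom{l+d}{d}.$$
Near a point where $\dim V(t)$ is maximal, $V(t)$ varies smoothly and has a smooth, nowhere zero annihilator. This is a nonzero linear differential operator $\mathcal D$ that kills all such sums. Choose a test function $\psi$ supported near that point with $\mathcal D^*\psi\ne0$. Then $\mathcal D^*\psi$ is orthogonal, in the chart, to all the smooth sums, and hence to $\mathcal L_w$ by uniform approximation. It is bounded and not orthogonal to itself, so it has positive $L^1$ distance from $\mathcal L_w$. This proves (c). ∎

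## 5 Conclusion

For a perturbed embedding, the receptive field that a ConvResNet needs is the intrinsic dimension. At $w=d$ the network has the approximation and estimation rates of a fully connected one. At $w=d+1$ this remains true under global pooling. Below $d$ there is an error floor, whose exponent we have determined.

The results have limits. The upper bounds concern perturbed embeddings, and the example in the introduction shows that some such hypothesis is necessary. The constants are not explicit and may be very large when $\sigma$ is small, especially $1/c$ in Theorem 1(a). We therefore make no quantitative claim about a particular data set. The weights are unbounded and real-valued, and Theorem 3(a) concerns a global minimizer. We do not know whether the floor in Theorem 2 keeps its exponent for perturbed embeddings when the Lipschitz constants are unrestricted.

## References

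- Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
- Arora, R., Basu, A., Mianjy, P. and Mukherjee, A. (2018). Understanding deep neural networks with rectified linear units. *ICLR*.
- Barański, K., Gutman, Y. and Śpiewak, A. (2020). A probabilistic Takens theorem. *Nonlinearity* 33.
- Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.
- Bernstein, I. N. (1972). The analytic continuation of generalized functions with respect to a parameter. *Funct. Anal. Appl.* 6.
- Brendel, W. and Bethge, M. (2019). Approximating CNNs with bag-of-local-features models works surprisingly well on ImageNet. *ICLR*.
- DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.
- Favero, A., Cagnetta, F. and Wyart, M. (2021). Locality defeats the curse of dimensionality in convolutional teacher-student scenarios. *NeurIPS*.
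- Fridman, B. L. (1972). Nowhere denseness of the space of linear superpositions of functions of several variables. *Izv. Akad. Nauk SSSR Ser. Mat.* 36.
- Geuchen, P., Salanevich, P., Schavemaker, O. and Voigtlaender, F. (2024). On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453.
- Kaufman, R. (1974). Linear superposition of smooth functions. *Proc. Amer. Math. Soc.* 46.
- Kohler, M., Krzyżak, A. and Walter, B. (2022). On the rate of convergence of image classifiers based on convolutional neural networks. *Ann. Inst. Statist. Math.* 74.
- Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114.
- Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
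- Liang, T., Singh, E., Parhi, R., Cloninger, A. and Wang, Y.-X. (2026). Does sparse connectivity improve generalization? Convolutional networks below the edge of stability. arXiv:2603.04807.
- Liu, H., Chen, M., Zhao, T. and Liao, W. (2021). Besov function approximation and binary classification on low-dimensional manifolds using convolutional residual networks. *ICML*. arXiv:2109.02832.
- Liu, H., Chen, M., Er, S., Liao, W., Zhang, T. and Zhao, T. (2022). Benefits of overparameterized convolutional residual networks: function approximation under smoothness constraint. arXiv:2206.04569.
- Maiorov, V. E. (1999). On best approximation by ridge functions. *J. Approx. Theory* 99.
- Oono, K. and Suzuki, T. (2019). Approximation and non-parametric estimation of ResNet-type convolutional neural networks. *ICML*.
- Pope, P., Zhu, C., Abdelkader, A., Goldblum, M. and Goldstein, T. (2021). The intrinsic dimension of images and its impact on learning. *ICLR*.
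- Sauer, T., Yorke, J. A. and Casdagli, M. (1991). Embedology. *J. Stat. Phys.* 65.
- Siegel, J. W. (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR* 24. arXiv:2211.14400.
- Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms. *J. ACM* 51.
- Sternfeld, Y. (1983). Linear superpositions with mappings which lower dimension. *Trans. Amer. Math. Soc.* 277.
- Triebel, H. (1992). *Theory of Function Spaces II*. Birkhäuser.
- Vitushkin, A. G. and Henkin, G. M. (1967). Linear superpositions of functions. *Russian Math. Surveys* 22.
- Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. *COLT*.
- Zhang, Z., Shi, L. and Zhou, D.-X. (2024a). Classification with deep neural networks and logistic loss. *JMLR* 25. arXiv:2307.16792.
- Zhang, Z., Zhang, K., Chen, M., Takeda, Y., Wang, M., Zhao, T. and Wang, Y.-X. (2024b). Nonparametric classification on low dimensional manifolds using overparameterized convolutional residual networks. *NeurIPS*. arXiv:2307.01649.
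- Zhou, H. and Shi, L. (2026). Simultaneous CNN approximation on manifolds with applications to boundary value problems. arXiv:2605.04126.

# Supplementary Materials

## A Proof of Theorem 2

Throughout this appendix, $1\le w<d$, $D$ is large, and $\tau\in(0,\frac1{4d})$ is a small constant chosen in terms of $\gamma$.

### A.1 The lower bound

On a small cube the patches are close to polynomials, so we treat polynomial patches first. Let $I=[-1,1]^d$, and let $\mathcal P_k$ be the space of polynomials of degree at most $k$ in each variable. The next lemma adapts the dimension count from the theory of holonomic modules (Bernstein, 1972).

**Lemma 3.** *Let $X:\mathbb R^d\to\mathbb R^w$ be polynomial of degree at most $n_0\ge1$. The pushforwards under $X$ of the measures $P(t)\mathbf 1_I(t)\,dt$, for $P\in\mathcal P_k$, span a space of dimension at most $C(d,w,n_0)\,k^w$.*

*Proof.* Let $\mathcal T_j$ be the span of the distributions $t^a\mathbf 1_{[-1,1]}$ and $\delta^{(a)}_{\pm1}$ on $\mathbb R$, for $0\le a\le j$. Differentiation and multiplication by $t$ map $\mathcal T_j$ into $\mathcal T_{j+1}$. Let $\mathcal G_k$ be the span of the compactly supported distributions
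$$u(t)\,(\partial^\nu\delta)(y-X(t)),\qquad u\in\mathcal T_{n_0k}^{\otimes d},\quad|\nu|\le k,$$
on $\mathbb R^d\times\mathbb R^w$. These spaces increase with $k$, and $\dim\mathcal G_k\le Ck^{d+w}$. By the chain rule, each $\partial_{t_j}$ maps $\mathcal G_k$ into $\mathcal G_{k+1}$.

Let $\mathcal G^j_k$ be the image of $\mathcal G_k$ under integration in $t_1,\dots,t_j$. The operator $\partial_{t_{j+1}}$ maps $\mathcal G^j_{l-1}$ into $\mathcal G^j_l$. It is injective on compactly supported distributions, and integration in $t_{j+1}$ kills its image. Hence
$$\dim\mathcal G^{j+1}_l\le\dim\mathcal G^j_l-\dim\mathcal G^j_{l-1}.$$
Summing over $k<l\le2k$ gives $k\dim\mathcal G^{j+1}_k\le\dim\mathcal G^j_{2k}$. After $d$ steps we obtain $\dim\mathcal G^d_k\le Ck^w$. The space $\mathcal G_k^d$ contains all the pushforwards. ∎

**Lemma 4.** *Let $X_1,\dots,X_D$ be polynomial of degree at most $n_0$. There are $k\asymp D^{1/(d-w)}$ and smooth functions $u_1,u_2$ supported inside $I$, with $\|u_1\|_{C^r},\|u_2\|_{C^r}\le C_rk^r$ for all $r$ and with $u_2$ supported in a cube of side $C/k$, such that every $h=\sum_ig_i\circ X_i$ with continuous $g_i$ satisfies*
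$$\|u_1-h\|_{L^1(I)}\ge c,\qquad\|u_2-h\|_{L^2(I)}\ge ck^{-d/2}.$$
*The constants depend only on $d$, $w$ and $n_0$.*

*Proof.* Let $V\subset\mathcal P_k$ consist of the polynomials whose $D$ pushforwards all vanish. Then $V$ is orthogonal in $L^2(I)$ to every $h$. Take $k=\lceil C'D^{1/(d-w)}\rceil$. By Lemma 3, $V$ has codimension at most $c'k^d$, where $c'\le\frac12$ can be made as small as we wish by increasing $C'$.

Let $\Gamma=\{\cos(\pi j/(4k)):0\le j\le4k\}^d$. Bernstein's inequality for trigonometric polynomials gives $\|P\|_{L^\infty(I)}\le2^d\max_\Gamma|P|$ on $\mathcal P_k$. Following a classical argument from the theory of widths, let $P$ be a vertex of the polytope $\{P\in V:\max_\Gamma|P|\le1\}$. Then $|P|=1$ at no fewer than $\dim V\ge k^d/2$ points of $\Gamma$.

For a suitable $b=b(d)<1$, at least $k^d/4$ of these points lie in $[-b,b]^d$, where they are $c/k$-separated. Fix $\psi\in C_c^\infty((-1,1)^d)$ with $0\le\psi\le1$ and $\psi=1$ near $[-b,b]^d$. On the support of $\psi$, Bernstein's inequality gives $|\partial^\nu P|\le C_\nu k^{|\nu|}$. So $|P|\ge\frac12$ on $k^d/4$ disjoint balls of radius $c/k$. The function $u_1=\psi P$ then satisfies
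$$2^d\|u_1-h\|_{L^1(I)}\ge\int_I(u_1-h)P=\int_I\psi P^2\ge c.$$

For $u_2$, take $N\ge c(k/L)^d$ disjointly supported translates of a smooth bump of width $L/k$, each of unit $L^2$ norm. By Jackson's inequality, each is within $C/L$ of $\mathcal P_k$ in $L^2(I)$. Fix the constant $L$ so that $C/L\le\frac12$. The bumps are orthonormal, so the squared norms of their projections onto $\mathcal P_k\ominus V$ sum to at most $c'k^d$. This is at most $N/4$ if $c'$ is small. Hence one bump has a projection onto $V$ of squared norm at least $\frac12$. Let $u_2$ be $k^{-d/2}$ times that bump. ∎

*Proof of Theorem 2(a).* Let $\varrho=D^{-\tau}$, and identify $I$ with a small part of $\mathcal M$ by $z=\phi_1^{-1}(\varrho t)$. Replace each $X_i$ by its Taylor polynomial of degree $n_0$ in $t$. On $I$, this changes any $h\in\mathcal L_w(D^A)$ by at most $CD^{A+2}\varrho^{n_0+1}$. Fix $n_0$ so that this is at most $CD^{-2s-d-1}$.

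Apply Lemma 4 to the Taylor polynomials, and put $\lambda=k/\varrho\asymp D^{1/(d-w)+\tau}$. By (2), the functions
$$f_1=c\lambda^{-s}u_1,\qquad f_2=c\lambda^{d/p-s}u_2,$$
extended by zero, belong to $\mathcal B$. The Taylor error is $o(\lambda^{-s}k^{-d/2})$. Therefore every $h\in\mathcal L_w(D^A)$ satisfies
$$\|f_1-h\|_{L^1(\mathcal M)}\ge c\varrho^d\lambda^{-s},\qquad\|f_2-h\|_{L^2(\mathcal M)}\ge c\lambda^{-s+d/p-d/2}.\tag{9}$$
Use $f_1$ if $p\ge2$ and $f_2$ if $p<2$, and take $\tau$ small. ∎

### A.2 The upper bound

We first build a score of one random patch whose mean is close to a given function. Averaging independent scores is Maurey's method (see Barron, 1993). We then apply the average repeatedly to its own residual.

Fix a smooth even probability density $\varphi$ supported in $\{1\le|\xi|\le2\}\subset\mathbb R^w$, and let $\kappa(y)=\int e^{\mathrm i\xi\cdot y}\varphi(\xi)\,d\xi$.

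**Lemma 5.** *Let $X(z)=b(z)+\sigma Gz$, where $b$ lies in a fixed bounded family and $G\in\mathbb R^{w\times m}$ is standard Gaussian. There is a weight $\omega$, which depends on $b$ and lies in a bounded family, with the following property. For $\lambda\ge3$, the operator*
$$Ku(z)=\lambda^d\int_{\mathcal M}\kappa\big(\lambda(X(z)-X(z'))\big)\,\omega(z')u(z')\,dz'$$
*and its mean $\bar K=\mathbb EK$ satisfy*

1. $\|\bar Ku\|_{L^2}\le C\|u\|_{L^2}$;
2. $\|u-\bar Ku\|_{C^r}\le C_r\lambda^{-1}\|u\|_{C^{r+1}}$ *for all* $r\ge0$;
3. $\mathbb E\|Ku\|_{L^2}^2\le C\lambda^{d-w}(\log\lambda)^{2d}\|u\|_{L^2}^2$.

*Proof.* The kernel of $\bar K$ is
$$\lambda^d\omega(z')\int\varphi(\xi)\exp\Big(\mathrm i\lambda\xi\cdot(b(z)-b(z'))-\tfrac12\sigma^2\lambda^2|\xi|^2|z-z'|^2\Big)d\xi.$$
For bounded $\omega$, its modulus is at most $C\lambda^de^{-c\lambda^2|z-z'|^2}$. Schur's test gives claim 1.

For claim 2, use a local parametrization $z=\psi(t)$, $z'=\psi(t+v)$, and insert a smooth cutoff to $|v|\le c$. The discarded part is $O(\lambda^{-1}\|u\|_{L^\infty})$ in every $C^r$. Write $b(z')-b(z)=B(t,v)v$ and $z'-z=Z(t,v)v$, where $B$ and $Z$ are smooth matrices and $Z$ is uniformly injective. Substituting $v=y/\lambda$ turns the main part into
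$$\int_{\mathbb R^d}H(t,y,y/\lambda)\,(\omega u)(\psi(t+y/\lambda))\,dy,$$
where
$$H(t,y,v)=\mathcal J(t,v)\int\varphi(\xi)\exp\Big(-\mathrm i\xi\cdot B(t,v)y-\tfrac12\sigma^2|\xi|^2|Z(t,v)y|^2\Big)d\xi$$
and $\mathcal J$ is the volume density times the cutoff.

Every derivative of $H$ in $(t,v)$ is $O(e^{-c|y|^2})$. By the mean value theorem, replacing both occurrences of $y/\lambda$ by $0$ changes the integral by $O(\lambda^{-1}\|\omega u\|_{C^{r+1}})$ in $C^r$. What remains is $\omega(z)u(z)$ times the Gaussian integral
$$\int H(t,y,0)\,dy=\int\varphi(\xi)\Big(\frac{2\pi}{\sigma^2|\xi|^2}\Big)^{d/2}\exp\Big(-\frac{|\nabla(\xi\cdot b)(z)|^2}{2\sigma^2|\xi|^2}\Big)d\xi .$$
These functions of $z$ form a bounded family and are bounded below by a positive constant. Let $\omega$ be the reciprocal. This proves claim 2.

For claim 3, expand the square and take the expectation over $G$. Put $a=z'-z$ and $a'=z''-z$. By symmetry and the inequality $2|u(z')u(z'')|\le u(z')^2+u(z'')^2$,
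$$\mathbb E\|Ku\|_{L^2}^2\le C\lambda^{2d}\|u\|_{L^2}^2\,\sup_{z'}\int\varphi(\xi)\varphi(\xi')\,e^{-\frac12\sigma^2\lambda^2|\xi a^\top-\xi'a'^\top|^2}\,d\xi\,d\xi'\,dz''\,dz.$$
Let $\delta=\lambda^{-1}\log\lambda<1$. Where $|\xi a^\top-\xi'a'^\top|>\delta$, the integrand is $O(\lambda^{-2d})$. It remains to bound the measure of the set where
$$|\xi a^\top-\xi'a'^\top|\le\delta.\tag{10}$$

Multiply the matrix in (10) on the right by $a/|a|^2$. For fixed $z,z'',\xi'$, this confines $\xi$ to a ball of radius $\delta/|a|$.

Next multiply it on the left by $\xi'^\top/|\xi'|^2$. This gives $|z+\varsigma a-z''|\le\delta$ for some real $\varsigma$. The points $z,z',z''$ lie on the unit sphere, so
$$|\varsigma(\varsigma-1)|\,|a|^2=\big||z+\varsigma a|^2-1\big|\le3\delta.$$
Thus $\varsigma$ is within $6\delta/|a|^2$ of $\{0,1\}$. For fixed $z$, the point $z''$ lies within $\delta$ of one of two segments of length $12\delta/|a|$. This region is covered by $C/|a|$ balls of radius $2\delta$, so it has volume at most $C\delta^d/|a|$ in $\mathcal M$.

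Since $w\le d-1$, the set (10) has measure at most
$$C\int_{\mathcal M}\frac{\delta^d}{|z-z'|}\min\Big(1,\frac{\delta}{|z-z'|}\Big)^wdz\le C\delta^{d+w}\log\lambda.$$
Multiplying by $\lambda^{2d}$ proves claim 3. ∎

*Proof of Theorem 2(b).* Put $\lambda_*=D^{1/(d-w)}$ and $\lambda_0=\lambda_*D^{-2\tau}$. Condition on all Gaussian coefficients except the linear ones. The patches on $\lfloor D/w\rfloor$ disjoint windows then have the form $b_i(z)+\sigma G_iz$, with independent $G_i$. By Lemma 1 and Hoeffding's inequality, at least half of the $b_i$ lie in a fixed bounded family, outside an event of probability $e^{-cD}$. We use only these windows.

**• Reproduce one smooth function.** Let $u_0$ be deterministic, with $\|u_0\|_{C^r}\le C_r\lambda_0^r$ for all $r$. Fix a large $A'$, then an integer $l_0\ge2A'/\tau$, and then an integer $r$ with $2r\tau/l_0\ge2d+A'$. Take $l_0$ disjoint groups of $N\asymp D$ windows each.

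In round $l=1,\dots,l_0$, let $K_i$ be the operator of Lemma 5 for window $i$ of group $l$, at scale $\lambda_l=\lambda_0D^{\tau l/l_0}$. Define
$$v_i=\sum_{j=0}^{r-1}(\mathrm{id}-\bar K_i)^ju_{l-1},\qquad u_l=u_{l-1}-\frac1N\sum_{i\in\text{group }l}K_iv_i .$$
Then $u_{l-1}-\bar K_iv_i=(\mathrm{id}-\bar K_i)^ru_{l-1}$, and $\|v_i\|_{L^2}\le C\|u_{l-1}\|_{L^2}$. Given the earlier rounds, the $K_iv_i$ are independent. Also $N^{-1}\lambda_l^{d-w}(\log\lambda_l)^{2d}\le CD^{-\tau/2}$. Splitting into variance and bias, Lemma 5 gives
$$\mathbb E\|u_l\|_{L^2}^2\le CD^{-\tau/2}\,\mathbb E\|u_{l-1}\|_{L^2}^2+C\lambda_l^{-2r}\,\mathbb E\|u_{l-1}\|_{C^r}^2.\tag{11}$$

Differentiating the kernel gives $\|K_iv_i\|_{C^j}\le C_j\lambda_l^{d+j}(1+|G_i|)^j\|v_i\|_{L^2}$. Induction on $l$ now shows that
$$\mathbb E\|u_l\|_{L^2}^2\le C\big(D^{-\tau l/2}+D^{-A'}\big),\qquad\mathbb E\|u_l\|_{C^j}^2\le C_j\lambda_l^{2d+2j}\quad\text{for all }j.$$
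Indeed, the last term of (11) is at most $CD^{2d-2r\tau/l_0}\le CD^{-A'}$.

In particular, $\mathbb E\|u_{l_0}\|^2_{L^2}\le CD^{-A'}$ and $\mathbb E\|u_{l_0}\|^2_{C^1}\le CD^{2d+2}$. For $0<\delta<1$ we have $\|u\|_{L^\infty}\le C(\delta^{-d/2}\|u\|_{L^2}+\delta\|u\|_{C^1})$. So, by taking $A'$ large, we can make $\mathbb E\|u_{l_0}\|_{L^\infty}$ smaller than any prescribed power of $1/D$.

By construction, $u_0-u_{l_0}=\sum_ig_i\circ X_i$, where
$$g_i(y)=N^{-1}\lambda_l^d\int\kappa\big(\lambda_l(y-X_i(z'))\big)\,\omega_i(z')v_i(z')\,dz'.$$
These scores satisfy $\|g_i\|_{C^j(\mathbb R^w)}\le C_jD^d\lambda_*^j\,\Xi$ for all $j$, where $\Xi=\sum_l\|u_l\|_{L^2}$ has mean at most $C$.

**• Treat the whole Besov ball.** Apply this construction to the real and imaginary parts of $\tilde\rho_\alpha e^{2\pi\mathrm i\nu\cdot\tilde\phi_\alpha}$, for $\nu\in\mathbb Z^d$ with $\|\nu\|_\infty\le\lambda_0$. There are at most $CD^d$ such functions. By a first-moment bound and a union bound, with probability at least $1-C/D$ each of them has uniform error at most $D^{-s-d}$ and $\Xi\le D^{d+1}$.

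For $f\in\mathcal B$, each $f_\alpha$ is supported inside $(0,1)^d$ and is bounded in $B^{s_*}_{2,\infty}$. By Jackson's inequality, it is within $C\lambda_0^{-s_*}$ in $L^2$ of a trigonometric polynomial of degree at most $\lambda_0$ with bounded coefficients. If $p=\infty$, the same holds in $L^\infty$. Substituting into (1), we obtain scores $g_i$ with
$$\Big\|f-\sum_ig_i\circ X_i\Big\|\le C\lambda_0^{-s_*},\qquad\|g_i\|_{C^j}\le C_jD^{3d+1}\lambda_*^j\quad\text{for all }j,$$
where the first norm is that of $L^2$ or $L^\infty$, respectively.

**• Realize the scores by one network.** By Lemma 1, with probability at least $1-C/D$ all patches take values in the cube $[-D^\tau,D^\tau]^w$. Let $k=\lceil\lambda_*D^{2\tau}\rceil$. On this cube, Jackson's inequality of high order gives a polynomial of degree at most $k$ within $CD^{-s-1}$ of each $g_i$. By Markov's inequality, its gradient is at most $Ck^2D^{3d+1}\le CD^{3d+4}$.

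Replace each polynomial by its piecewise linear interpolant on a fixed uniform triangulation of mesh at most $D^{-3d-s-5}$, composed with clipping to the cube. This changes each score by at most $CD^{-s-1}$, and leaves a Lipschitz constant at most $D^{3d+5}$.

Interpolation is linear, so every score is now a combination of at most $(k+1)^w$ interpolated monomials. These are continuous piecewise linear functions, hence ReLU networks (Arora et al., 2018). As in Proposition 1, one fixed ConvResNet with receptive field $w$ computes them at every position. Their linear combinations form $\mathcal S_D$, and
$$\dim\mathcal S_D\le D(k+1)^w\le CD^{d/(d-w)+2w\tau}.$$
Taking $\tau$ small completes the proof. ∎

## B Proof of Theorem 3

### B.1 An oracle inequality

The following bound is of a standard type. We prove it by the offset symmetrization of Liang et al. (2015).

**Lemma 6.** *Let $\mathcal F$ have pseudo-dimension at most $V\ge1$, and let its members be bounded by $R\ge1$. For $n\ge3$, an empirical risk minimizer up to $1/n$ satisfies*
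$$\mathbb E\,\mathcal E(\hat f)\le3\inf_{f\in\mathcal F}\mathcal E(f)+\frac{CRV\log(Rn)}n.$$

*Proof.* Write $\mathsf P$ and $\mathsf P_n$ for the population and sample means. The variable $L=\ell(Yf)-\ell(Yf^*)$ is a log-likelihood ratio, so $\mathsf Pe^{-L}\le1$. Also $L\le2R$, and on this range $L^2\le4R(e^{-L}-1+L)$. Hence $\mathsf PL^2\le4R\,\mathcal E(f)$.

Fix $f_0\in\mathcal F$, and put $a=\mathcal E(f_0)$, $h=\ell(Yf)-\ell(Yf_0)$ and $B=8R$. Then $|h|\le B$ and $\mathsf Ph^2\le B(\mathsf Ph+2a)$. At $f=\hat f$ we have $\mathsf P_nh\le1/n$. Therefore
$$\mathcal E(\hat f)\le3a+\frac2n+\sup_f\Big[2(\mathsf P-\mathsf P_n)h-\frac{\mathsf Ph^2}B\Big].$$

Let $u=2h-h^2/(2B)$, so that $|u|\le3|h|$. The bracket equals $(\mathsf P-\mathsf P_n)u-\frac1{2B}(\mathsf P+\mathsf P_n)h^2$. By symmetrization with independent signs $\epsilon_k$, its expected supremum is at most
$$\frac2n\,\mathbb E\sup_f\sum_{k=1}^n\Big(\epsilon_ku_k-\frac{u_k^2}{18B}\Big),$$
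where $u_k$ is the value of $u$ at the $k$-th sample. For a set of $N$ functions, the exponential moment bound shows that the expected maximum of this sum is at most $9B\log N$.

On the sample, $\mathcal F$ has a uniform $1/n$-cover with $\log N\le CV\log(Rn)$ (Anthony and Bartlett, 1999, Theorem 12.2). Each summand is $C$-Lipschitz in the value of $f$, so passing to the cover costs $C/n$. ∎

### B.2 The upper bounds

*Part (a).* Let $\varepsilon=2^{-k_1}$ satisfy $\varepsilon_n/2<\varepsilon\le\varepsilon_n$. Extend $\eta$ by (1). By (8), a narrow network $\bar\eta$ of depth $C\varepsilon^{-d/(2s)}$ is within $C\varepsilon$ of $\eta$ on $\Omega$. Proposition 1 requires a modulus of continuity, which $\bar\eta$ may lack, so we regularize it first.

**• Interpolate.** Let $\tilde\eta$ be the multilinear interpolant of the values of $\bar\eta$ on a dyadic grid in $\Omega$ of mesh $\delta\asymp\varepsilon^{1/\beta}$. Then $|\tilde\eta-\eta|\le C\varepsilon$. Neighboring grid values differ by at most $C\varepsilon$, so $\tilde\eta$ is $(C\varepsilon/\delta)$-Lipschitz. Use the first bound at distances above $\delta$ and the second below $\delta$. This shows that $\tilde\eta$ is $\beta$-Hölder with constant $C$.

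We evaluate $\tilde\eta$ by splitting the grid into subgrids, as in Yarotsky (2018). Rescale the grid to unit mesh. For $e\in\{0,1\}^m$, let $[z]_e$ be the point of $e+2\mathbb Z^m$ nearest to $z$. Then
$$\tilde\eta(z)=\sum_e\bar\eta([z]_e)\prod_{j=1}^m\big(1-\operatorname{dist}(z_j,e_j+2\mathbb Z)\big).$$
Each factor in the product is a sawtooth, which $O(\log(1/\varepsilon))$ tent maps compute exactly.

A narrow network of the same depth computes $[z]_e$ by extracting binary digits with steep ramps. The result is exact unless some $z_j$ is within $\varepsilon^2$ of $e_j+1+2\mathbb Z$, and in that case the product is at most $\varepsilon^2$. Clip the computed point to the cube and multiply by $(*)$. This approximates $\tilde\eta$ within $C\varepsilon^2$ at depth $C\varepsilon^{-d/(2s)}$.

**• Take the logit.** Let $\eta'$ be $\tilde\eta$ clipped to $[\varepsilon,1-\varepsilon]$, and put $F=\log\frac{\eta'}{1-\eta'}$. Then $|F|\le\log(1/\varepsilon)$, and $F$ has $\beta$-Hölder constant at most $C/\varepsilon$. For $t\in[\varepsilon,1]$,
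$$\log t=\sum_{k=0}^{k_1-1}\log\big(\min(1,\,2^kt\vee\tfrac12)\big).$$
Each term uses the logarithm only on $[\frac12,1]$, where $(*)$ applies. So a narrow network of depth $C\varepsilon^{-d/(2s)}$ approximates $F$ within $C\varepsilon$.

Proposition 1 now gives $\bar f\in\mathcal C(M,J,w)$, pooled if (6) holds, with $\|\bar f-F\|_{L^\infty(\mathcal M)}\le C\varepsilon$ and $\|\bar f\|_{L^\infty(\mathcal M)}\le R$. The loss is 1-Lipschitz, and the Kullback–Leibler divergence is at most the $\chi^2$ divergence. Thus
$$\mathcal E(\bar f)\le C\varepsilon+\int\frac{(\eta-\eta')^2}{\eta'(1-\eta')}\,d\mu\le C\varepsilon.$$

**• Bound the complexity.** A binary class with $N_1$ real parameters that is computed by $N_2$ arithmetic operations and comparisons has VC dimension at most $4N_1(N_2+2)$ (Anthony and Bartlett, 1999, Theorem 8.4). For $\mathcal C(M,J,w)$ we have $N_1=O(M+D)$ and $N_2=O(MD)$. So its pseudo-dimension is at most $CM^2D^2$, and Lemma 6 gives
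$$\mathbb E\,\mathcal E(\hat f)\le C\varepsilon_n+C\varepsilon_n^{-d/s}\,\frac{D^2\log^4n}n\le C\varepsilon_n.$$

*Part (b).* Apply Theorem 2(b) to the first $D_n$ pixels, with a small exponent $\gamma'$. Since $\ell''\le\frac14$, we have $\mathcal E(f)\le\frac18\|f-f^*\|_{L^\infty}^2$. The pseudo-dimension of a linear space equals its dimension. Hence Lemma 6 gives
$$\mathbb E\,\mathcal E(\hat f)\le CD_n^{-2s/(d-w)+2\gamma'}+CD_n^{d/(d-w)+\gamma'}\,\frac{\log n}n.$$
We have $n\ge cD_n^{(2s+d)/(d-w)}$ and $r_n\asymp D_n^{-2s/(d-w)}$. So the right side is at most $Cr_n^{1-\gamma}$ when $\gamma'$ is small. ∎

### B.3 The lower bounds

The bounds in $n$ follow from the usual hypercube argument. Place $N\asymp\delta^{-d}$ disjoint smooth bumps $\psi_k$, of height one and width $\delta$, in a chart. Let $\mu$ be uniform on their centers. For $e\in\{0,1\}^N$, the function $u_e=c\delta^s\sum_ke_k\psi_k$ lies in $\mathcal B$ by (2). Take $\eta=u_e$ for part (a), and $f^*=u_e$ for part (b).

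Flipping $e_k$ changes the label distribution only at the $k$-th center. The squared Hellinger distance of this change is $\Delta\asymp\delta^s$ in part (a), and $\Delta\asymp\delta^{2s}$ in part (b). Choose $\delta$ so that $n\Delta/N$ is a small constant. The excess logistic risk dominates the average squared Hellinger distance, so Assouad's lemma bounds the worst-case expected excess risk of any estimator below by $c\Delta$. This is $cn^{-s/(s+d)}$ in part (a), and $cn^{-2s/(2s+d)}$ in part (b).

For the bound in $D$, let $\mu$ be the normalized volume measure, and let $f^*$ be the function $f_1$ from (9). Since $f^*$ is bounded, the pointwise excess risk of a logit $h$ is at least $c\big(\sqrt{1+(h-f^*)^2}-1\big)$. By Jensen's inequality and (9), every $h\in\mathcal L_w(D^A)$ satisfies
$$\mathcal E(h)\ge c\min\big(1,\|h-f^*\|_{L^1}^2\big)\ge cD^{-2s/(d-w)-2\tau(s+d)}.$$
For small $\tau$, the larger of the bounds in $n$ and in $D$ is at least $cr_n^{1+\gamma}$. ∎
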